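# Optimal Q-Estimates under Kantorovich's Majorant Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira and Svaiter proved a Q-linear and a Q-quadratic estimate for Newton's method under a majorant condition. We ask how far these can be improved by an arbitrary deterministic method that examines the operator only at its iterates. The estimates are required at every step and for every operator with the given majorant. In every Banach space and for every majorant, no convergent method has a smaller Q-quadratic constant. In Hilbert spaces, an explicit lengthening of Newton's step keeps that constant and lowers the Q-linear factor from $1/2$ to $\sqrt2-1$, the least factor valid for all majorants. For the critical quadratic majorant, the infimum of the worst-case R-linear rates compatible with a factor $q$ is $(\sqrt2-1)(\sqrt2-q)$. This holds in every Hilbert space for $\sqrt2-1\le q\le 1/2$. On the real line it holds up to $q=\sqrt2$, each error being compared with the smallest earlier one.

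AMSC: 49M15, 65J15, 65Y20.

## 1 Introduction

Kantorovich's theorem derives the convergence of Newton's method from data at the starting point and a bound on the variation of the derivative [6]. Ferreira and Svaiter [2] proved it for majorant functions $f$ with convex derivative. They also compared each error $\epsilon_k=\|x_*-x_k\|$ with the preceding one:

$$\epsilon_{k+1}\le\frac12\,\epsilon_k,\qquad \epsilon_{k+1}\le C_f\,\epsilon_k^2,\qquad C_f:=\frac{D^-f'(t_*)}{-2f'(t_*)}. \tag{1}$$

Here $t_*$ is the first root of $f$ and $D^-$ is the left derivative. Both estimates hold from the first step on. The first one holds even in the critical case $f'(t_*)=0$, where $C_f=\infty$.

Sharp error bounds for Newton's method itself are classical, see Gragg and Tapia [3]. Lower bounds for general methods usually concern the order of convergence [1] or the error after a given number of evaluations. For regular zeros, Maistrovskii [8] proved a local minimax property of Newton's method, and Wang, Chen and Xia [11] found the minimax rates for concave scalar equations. Jang and Ryu [5] treat fixed-point problems. At singular zeros, over-relaxation is known to improve Newton's asymptotic ratio $1/2$, given regularity conditions at the solution and a suitable starting point [4, 7, 10]. These results do not determine which estimates of the form (1) can hold at every step throughout a majorant class, in which the zero may be regular, nearly singular or singular.

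We answer this question for both constants in (1). The constant $C_f$ cannot be improved by any convergent method. The constant $1/2$ can be replaced by $\sqrt2-1$ in Hilbert spaces, and by nothing smaller. We then show that a Q-linear guarantee limits the speed of a method in the critical case, and we find the exact limit. For example, in every Hilbert space, any method satisfying the first estimate in (1) for $f(t)=(1-t)^2/2$ has

$$\epsilon_k\ge\Big(\frac{5-3\sqrt2}{2}\Big)^k=(0.378\ldots)^k$$

on one fixed quadratic equation, and the base is best possible. The lower bounds use the standard device of indistinguishable instances [9]. The upper bounds use the invariant regions of [2] and a rigidity property of operators whose zero is near the boundary of Kantorovich's ball.

Subsection 1.1 fixes the setting. Section 2 states and proves the results, and Section 3 discusses their scope.

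### 1.1 Notation and auxiliary results

Throughout, $X\neq\{0\}$ is a real Banach space, $B[x,r]$ is a closed ball, and

$$\sigma:=\sqrt2-1 .$$

A *majorant* is a continuously differentiable function $f:J\to\mathbb R$ such that $f(0)>0$, $f'(0)=-1$, $f'$ is convex and strictly increasing, and $f$ has a smallest root $t_*$. The interval $J$ is either $[0,R)$ or, as in the limit case of [2], $[0,t_*]$. We put $C_f=\infty$ if $f'(t_*)=0$ or $D^-f'(t_*)=\infty$.

Replacing an operator $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we may assume that $x_0=0$ and $F'(0)=I$. Let $\mathcal F(f,X)$ be the class of continuous maps $F:\{x:\|x\|\in J\}\to X$, continuously differentiable in the interior, such that $F'(0)=I$, $\|F(0)\|\le f(0)$ and

$$\|F'(y)-F'(x)\|\le f'(\|x\|+\|y-x\|)-f'(\|x\|) \tag{2}$$

whenever $\|x\|+\|y-x\|<\sup J$. We need the following facts from [2, Propositions 3, 4, 6 and Theorems 2, 13].

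**Proposition 1.** *Let $f$ be a majorant and $F\in\mathcal F(f,X)$.*

1. *If $0\le t<t_*$, then $f'(t)<0$ and $(t_*-t)/2\le -f(t)/f'(t)<t_*-t$.*
2. *If $\|x\|\le t<t_*$, then $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le-1/f'(t)$.*
3. *$F$ has exactly one zero $x_*$ in $B[0,t_*]$.*

We call $x_*$ *the* zero of $F$.

**Definition 1.** A *method* for $\mathcal F(f,X)$ is a deterministic rule that starts at $x_0=0$ and chooses $x_{k+1}$ in the domain of $F$ as a function of the germs of $F$ at $x_0,\dots,x_k$. It may depend on $f$ and $X$. It is *first-order* if it uses only the values $F(x_j)$ and $F'(x_j)$, and *convergent* if $\epsilon_k\to0$ for every $F\in\mathcal F(f,X)$. It has *Q-factor* $q$, respectively *quadratic constant* $C$, if

$$\epsilon_{k+1}\le q\min_{j\le k}\epsilon_j,\qquad\text{respectively}\qquad \epsilon_{k+1}\le C\epsilon_k^2,$$

for every $F\in\mathcal F(f,X)$ and every $k\ge0$.

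Thus a method may use unlimited memory, unlimited computation and all derivatives that exist, but every point it examines counts as an iterate. For $q\le1$, having Q-factor $q$ is equivalent to $\epsilon_{k+1}\le q\epsilon_k$. For $q>1$, it means that no iterate is more than $q$ times worse than an earlier one.

## 2 Optimal Q-Estimates

The first theorem concerns arbitrary majorants.

**Theorem 2.** *Let $f$ be a majorant.*

**(a)** *In every Banach space $X$, a convergent method for $\mathcal F(f,X)$ with a finite quadratic constant $C$ has $C\ge C_f$. In particular, there is no such method if $C_f=\infty$.*

**(b)** *If $X$ is a Hilbert space, the first-order method (7) below has Q-factor $\sqrt2-1$. If $C_f<\infty$, it also has quadratic constant $C_f$.*

The second concerns the critical case of the classical Lipschitz condition. Put

$$f_c(t):=\tfrac12(1-t)^2,\qquad \rho(q):=(\sqrt2-1)(\sqrt2-q),$$

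where $f_c$ is considered on either kind of interval $J$.

**Theorem 3.** *Let $X$ be a Hilbert space.*

**(a)** *Suppose that $0<q\le1/2$, or that $\dim X=1$ and $0<q<\sqrt2$. Let $\|e\|=1$. Every method for $\mathcal F(f_c,X)$ with Q-factor $q$, applied to*

$$F_e(x):=x-\tfrac12(1+\|x\|^2)\,e,$$

*satisfies $\epsilon_k\ge\rho(q)^k$ for all $k$. In particular, no method for $\mathcal F(f_c,X)$ has a Q-factor below $\sqrt2-1$.*

**(b)** *Let $\sqrt2-1\le q\le\sqrt2$ and $\bar\rho>\rho(q)$. There are a first-order method with Q-factor $q$ and a constant $K$ such that $\epsilon_k\le K\bar\rho^{\,k}$ for all $k$ and all $F\in\mathcal F(f_c,X)$.*

**Remark 1.** Theorem 3 gives the following values for the infimum of the worst-case R-linear rates on $\mathcal F(f_c,X)$. Newton's method has rate $1/2$.

| Q-factor | Infimum of the rates | Spaces |
|---|---|---|
| $\sqrt2-1$ | $\sqrt2-1$ | every Hilbert space |
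| $1/2$ | $(5-3\sqrt2)/2$ | every Hilbert space |
| $1$ | $3-2\sqrt2$ | $\mathbb R$ |
| $\sqrt2$ | $0$ | every Hilbert space |

On the real line, a method that converges superlinearly on $F_e$ cannot have a Q-factor below $\sqrt2$. In particular, its error must increase on some equation of the class.

### 2.1 Lower bound for the quadratic constant

In this subsection we prove Theorem 2(a). We truncate the majorant, and then perturb the resulting operator near its zero.

**Proposition 4.** *If a convergent method has quadratic constant $C<\infty$, then $C\ge D^-f'(\tau)/(-2f'(\tau))$ for every $\tau\in(0,t_*)$.*

*Proof.* Put $m=-f'(\tau)$, $\Lambda=D^-f'(\tau)>0$ and $\zeta=\tau+f(\tau)/m\in(\tau,t_*)$. Take a unit vector $e$ and a functional $\ell$ with $\|\ell\|=\ell(e)=1$. Define $\phi:\mathbb R\to\mathbb R$ and $F_\tau$ by

$$\phi(0)=f(0),\qquad \phi'(t)=1+f'\big(\min\{t_+,\tau\}\big),\qquad F_\tau(x)=x-\phi(\ell(x))e,$$

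where $t_+=\max\{t,0\}$. Then $F_\tau(te)=m(t-\zeta)e$ for $t\ge\tau$.

Suppose that $u:X\to\mathbb R$ is $C^2$, vanishes on $\{\ell\le\tau\}$ and satisfies $\|u''\|\le\Lambda$. We claim that $F=F_\tau-ue$ belongs to $\mathcal F(f,X)$. The conditions at $0$ are clear. For a unit vector $v$, the map $s\mapsto F'(x+sv)$ is Lipschitz. Since $D^-f'$ is nondecreasing and $\ell(x+sv)\le\|x\|+s$, its derivative has norm at most $D^-f'(\|x\|+s)$ for almost every admissible $s>0$. Integration gives (2).

Run the method on $F_\tau$, whose zero is $z=\zeta e$. Let $k\ge1$ be such that $\epsilon_0,\dots,\epsilon_{k-1}>0$, and put $S=\sum_{j<k}1/\epsilon_j$. Choose norm-one functionals with $\ell_j(z-x_j)=\epsilon_j$, taking $\ell_0=\ell$. Let $c=(1-\tau/\zeta)/2$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,c]$ and to $0$ on $[2c,\infty)$, and set

$$\chi(x)=\prod_{j<k}\chi_0\big(\ell_j(z-x)/\epsilon_j\big).$$

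This function vanishes on $\{\ell\le\tau\}$ and near $x_0,\dots,x_{k-1}$, and equals $1$ on $B[z,c/S]$. Also $\|\chi'\|=O(S)$ and $\|\chi''\|=O(S^2)$, with constants independent of $k$.

We use one of two limiting procedures.

- If no $\epsilon_j$ vanishes, put $\eta=\epsilon_k$ and $b=0$, and let $k\to\infty$. Since $\epsilon_{j+1}/\epsilon_j\le C\epsilon_j\to0$, we have $\eta S\to0$.
- Otherwise fix the first $k$ with $\epsilon_k=0$, and let $b=\eta\downarrow0$.

In both cases $z'=z+be$ satisfies $\|z'-x_k\|=\eta>0$, while $\eta$, $\eta S$ and $bS^2$ tend to $0$.

Choose a norm-one functional with $\ell'(z'-x_k)=\eta$. Fix $\lambda\in(0,\Lambda)$ and a smooth $\psi$, compactly supported in $(0,\infty)$, with $\psi(1)=\lambda/2$ and $\max|\psi''|<\Lambda$. Define

$$u_\pm(x)=\chi(x)\Big[mb\pm\eta^2\psi\big(\ell'(x-x_k)/\eta\big)\Big],\qquad F_\pm=F_\tau-u_\pm e .$$

Then $\|u_\pm''\|\le\max|\psi''|+o(1)$, so eventually $F_\pm\in\mathcal F(f,X)$. These operators agree with $F_\tau$ near $x_0,\dots,x_{k-1}$, and with each other near $x_k$. On both of them, therefore, the method generates $x_0,\dots,x_k$ and then a common next iterate.

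For bounded $s$ we eventually have

$$F_\pm(z'+\eta^2se)=\eta^2\big[ms\mp\psi(1+\eta s\,\ell'(e))\big]e .$$

By the intermediate value theorem, the zeros of $F_\pm$ are $z_\pm=z'\pm(\lambda/(2m)+o(1))\eta^2e$. The common next iterate is within $C(1+o(1))\eta^2$ of both. Hence $C\ge\lambda/(2m)$, and we let $\lambda\uparrow\Lambda$. □

As $\tau\uparrow t_*$, the bound in Proposition 4 tends to $C_f$, whether finite or not. This proves Theorem 2(a).

### 2.2 A lengthened Newton step

From here to the end of Section 2, $X$ is a Hilbert space. We first study one normalized step. Its length $2-\sqrt2$ is the harmonic mean of $\sigma$ and $1$, the classical lower and upper bounds for the distance to the zero in the critical case [3]. The main point is that this longer step still respects the invariant regions of [2].

**Lemma 5.** *Let $g:[0,1]\to\mathbb R$ be a majorant with first root $1$, and let $\beta=g(0)$. Let $G\in\mathcal F(g,X)$ have zero $z$ and satisfy $G(0)=-\beta e$, where $\|e\|=1$. Put $r=\max\{\beta,2-\sqrt2\}$. Then $r<1$ and*

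$$\|z\|\ge\sigma,\qquad \|z-\beta e\|\le(1-\beta)\|z\|^2,\qquad \|z-re\|\le\sigma\|z\|, \tag{3}$$

$$\|G'(re)^{-1}G(re)\|\le-g(r)/g'(r). \tag{4}$$

*Proof.* The function $-g'$ is concave and nonnegative, so $-g'(t)\ge1-t$ and $g(t)\ge(1-t)^2/2$. Together with $\beta=\int_0^1(-g')$, this gives $1/2\le\beta<1$.

Let $s=\|z\|$. By (2) and the convexity of $g'$,

$$\|z-\beta e\|\le s\int_0^1\big(g'(st)+1\big)\,dt\le s^2\int_0^1\big(g'(t)+1\big)\,dt=(1-\beta)s^2 .$$

So $s\ge s_0$, where $s_0$ is the positive root of $\beta-s=(1-\beta)s^2$. Since $1/2-s_0\le s_0^2/2$, we have $s_0\ge\sigma$.

If $r=\beta$, then $1-\beta\le\sigma$ and (3) follows. If $r=2-\sqrt2>\beta$, we use the identity

$$\|z-re\|^2=\frac r\beta\|z-\beta e\|^2+\Big(1-\frac r\beta\Big)s^2+r(r-\beta).$$

It gives

$$\frac{\|z-re\|^2}{s^2}\le\frac r\beta(1-\beta)^2s^2+1-\frac r\beta+\frac{r(r-\beta)}{s^2}.$$

The right side is convex in $s^2$, and it equals $(r/s-1)^2$ at $s=s_0$ and at $s=1$. Since $1-r=\sigma$ and $0\le r/s_0-1\le r/\sigma-1=\sigma$, (3) follows again.

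To prove (4), put $n=-G'(re)^{-1}G(re)$, $\nu=\|n\|$ and $a=r-\beta$. The function

$$\Theta(t)=G(te)+G'(te)\big(n+(r-t)e\big)$$

has $\Theta(0)=n+ae$ and $\Theta(r)=0$. By (2), for $0\le t<t'\le r$,

$$\|\Theta(t')-\Theta(t)\|\le\big(g'(t')-g'(t)\big)\big(\|n+(r-t')e\|+t'-t\big).$$

Summing over fine partitions, we obtain

$$\|n+ae\|\le\int_0^r\|n+se\|\,w(s)\,ds, \tag{5}$$

where $w(s)=g''(r-s)$ is defined almost everywhere, nonnegative and nonincreasing. Note that $\int_0^rw\,ds=1+g'(r)$ and $\int_0^r sw\,ds=a+g(r)$.

Suppose that (4) fails. Then

$$U:=\int_0^r(\nu+s)w(s)\,ds=\nu+a+g(r)+\nu g'(r)<\nu+a .$$

If $a=0$, this contradicts (5). So assume that $a>0$ and $r=2-\sqrt2$, and put

$$a_0=r-\tfrac12=\tfrac14r^2=\tfrac12(1-r)^2=0.08578\ldots$$

Then $a\le a_0\le g(r)$. Proposition 1(1) gives $\nu>(1-r)/2>0.207$.

We claim that

$$\int_0^r\frac{s\,ds}{\nu+s}\ge\frac{a_0}{\nu+a_0}. \tag{6}$$

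By Jensen's inequality for the measure $s\,ds$, the integral is at least $2a_0/(\nu+2r/3)$. This proves (6) for $\nu\ge2r/3-2a_0=0.2189\ldots$. For $0.207\le\nu\le0.22$, the integral is at least $r-0.22\ln(1+r/0.22)=0.3001\ldots$, while the right side of (6) is below $0.294$.

Both $w$ and $1/(\nu+s)$ are nonincreasing. Chebyshev's integral inequality for the measure $s\,ds$, whose mass is $2a_0$, and (6) give

$$V:=\int_0^r\frac{s\,w(s)}{\nu+s}\,ds\ge\frac{a+g(r)}{2a_0}\cdot\frac{a_0}{\nu+a_0}\ge\frac{a+a_0}{2(\nu+a_0)}\ge\frac a{\nu+a}.$$

The last inequality is equivalent to $(a_0-a)(\nu-a)\ge0$.

Finally, put $\omega=\nu-\langle n,e\rangle\ge0$, so that $\|n+se\|^2=(\nu+s)^2-2s\omega$. By (5) and the Cauchy–Schwarz inequality,

$$(\nu+a)\Big(\nu+a-\frac{2\omega a}{\nu+a}\Big)\le U\int_0^r\frac{\|n+se\|^2}{\nu+s}\,w(s)\,ds=U\,(U-2\omega V).$$

Each factor on the right is nonnegative and strictly smaller than the corresponding factor on the left. This contradiction proves (4). □

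We can now define the method. Start with $x_0=0$ and $t_0=0$, and let $n_k=-F'(x_k)^{-1}F(x_k)$. If $n_k=0$, remain at $x_k$. Otherwise let $R_k$ be the first positive root of

$$f_k(s)=\|n_k\|+\frac{f(t_k+s)-f(t_k)}{-f'(t_k)},$$

and set

$$p_k=\max\{\|n_k\|,(2-\sqrt2)R_k\},\qquad x_{k+1}=x_k+p_k\frac{n_k}{\|n_k\|},\qquad t_{k+1}=t_k+p_k. \tag{7}$$

**Corollary 6.** *The method (7) is well defined. As long as $n_k\ne0$, it satisfies $\sigma R_k\le\epsilon_k\le R_k$ and $\epsilon_{k+1}\le\min\{\sigma\epsilon_k,\,C_f\epsilon_k^2\}$.*

*Proof.* We show by induction that

$$\|x_k\|\le t_k<t_*,\qquad \|n_k\|\le-f(t_k)/f'(t_k). \tag{8}$$

This says that $x_k$ lies in the region $K(t_k)$ of [2], and it holds for $k=0$.

Assume (8). Then $f_k(s)\le-f(t_k+s)/f'(t_k)$, so $R_k$ exists and $R_k\le t_*-t_k$. Put

$$g(s)=f_k(R_ks)/R_k,\qquad G(y)=F'(x_k)^{-1}F(x_k+R_ky)/R_k .$$

Then $g$ is a majorant on $[0,1]$. Proposition 1(2), condition (2) and the convexity of $f'$ show that $G\in\mathcal F(g,X)$. By uniqueness, the zero of $G$ is $(x_*-x_k)/R_k$.

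Lemma 5 applies with $\beta=\|n_k\|/R_k$ and $r=p_k/R_k$. It gives $\sigma R_k\le\epsilon_k\le R_k$, $\epsilon_{k+1}\le\sigma\epsilon_k$, $t_{k+1}<t_*$ and

$$\|n_{k+1}\|\le-f_k(p_k)/f_k'(p_k)\le-f(t_{k+1})/f'(t_{k+1}).$$

Since also $\|x_{k+1}\|\le t_{k+1}$, the induction is complete.

Now let $C_f<\infty$ and put $\gamma=1+g'(1)$. By convexity,

$$\frac\gamma{1-\gamma}=\frac{f'(t_k+R_k)-f'(t_k)}{-f'(t_k+R_k)}\le2C_fR_k,\qquad 1-\beta\le\frac\gamma2\le\frac{C_fR_k}{1+2C_fR_k}.$$

If $p_k=\|n_k\|$, then (3) gives $\epsilon_{k+1}\le(1-\beta)\epsilon_k^2/R_k\le C_f\epsilon_k^2$. Otherwise $1-\beta>\sigma>1/3$, which forces $C_fR_k>1$. In that case $\epsilon_{k+1}\le\sigma\epsilon_k\le\epsilon_k^2/R_k\le C_f\epsilon_k^2$. □

This proves Theorem 2(b).

### 2.3 Lower bound in the critical case

For $f=f_c$, condition (2) says that $F'$ is $1$-Lipschitz. Thus $F_e\in\mathcal F(f_c,X)$, and its zero is $e$. Fix a method with Q-factor $q$, run it on $F_e$, and put $y_j=e-x_j$. The next lemma exploits a second possible zero which the method has not yet ruled out.

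**Lemma 7.** *Let $i\le k$ and $y_i\ne0$. Suppose that $u=y_i/\|y_i\|$ satisfies $\langle y_j,u\rangle\ge\|y_i\|$ for all $j\le k$. Let $\varphi$ be the angle between $u$ and $e$, and put $b=\|y_i\|/(\cos\varphi+1/\sqrt2)$. Then*

$$\|y_{k+1}-be\|\le q\,b\,\sqrt{\tfrac12+\sin^2\varphi}.$$

*Proof.* The hypothesis for $j=0$ gives $\cos\varphi\ge\|y_i\|$. For $0<\gamma<\|y_i\|$, define

$$G(x)=F_e(x)+\big(\gamma-\langle e-x,u\rangle\big)_+^2\,e .$$

This operator agrees with $F_e$ near $x_0,\dots,x_k$. It has the form $x-\phi(x)e$, where $\nabla\phi$ is continuous and piecewise affine. The linear parts of $\nabla\phi$ are $I$ and the reflection $I-2u\otimes u$. Hence $G'$ is $1$-Lipschitz and $G\in\mathcal F(f_c,X)$.

Since $F_e((1-s)e)=-s^2e/2$, the zero of $G$ is $(1-b_\gamma)e$, where $b_\gamma=\gamma/(\cos\varphi+1/\sqrt2)\in(0,1)$. The method generates the same points $x_0,\dots,x_{k+1}$ on $G$ as on $F_e$. Therefore

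$$\|y_{k+1}-b_\gamma e\|\le q\|y_i-b_\gamma e\|.$$

Let $\gamma\uparrow\|y_i\|$. The components of $y_i-be$ along and orthogonal to $u$ have lengths $b/\sqrt2$ and $b\sin\varphi$, which gives the result. □

*Proof of Theorem 3(a).* Write $\rho=\rho(q)=(\sqrt2-q)/(\sqrt2+1)\in(0,1)$.

Suppose first that $X=\mathbb R$ and $e=1$. Assume inductively that $y_j\ge\rho^j$ for $j\le k$, and let $y_i$ be the smallest of these numbers. Lemma 7, with $\varphi=0$, gives $y_{k+1}\ge b(1-q/\sqrt2)=\rho y_i\ge\rho^{k+1}$.

Now let $X$ be any Hilbert space and $q\le1/2$. We show by induction that $\langle y_j,e\rangle\ge\rho^j$ and that $y_j$ makes an angle of at most $\pi/6$ with $e$. Assume this for $j\le k$.

For $j<k$ we have $\|y_j\|\ge2\|y_k\|$, and the angle between $y_j$ and $y_k$ is at most $\pi/3$. So Lemma 7 applies with $i=k$. It gives $\|y_{k+1}-be\|\le b/2$, which proves the angle bound for $y_{k+1}$. With $s=\sin^2\varphi\le1/4$, it also gives

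$$\frac{\langle y_{k+1},e\rangle}{\langle y_k,e\rangle}\ge\frac{\sqrt2-q\sqrt{1+2s}}{\sqrt2(1-s)+\sqrt{1-s}}\ge\frac{\sqrt2-q-qs}{\sqrt2+1-\sqrt2\,s}\ge\rho .$$

The last inequality holds because $\sqrt2\rho\ge\sqrt2\rho(1/2)>1/2\ge q$. This completes the induction.

Finally, if $q<\sigma$, then $\epsilon_1\ge\rho(q)>\sigma>q=q\epsilon_0$, which is impossible. □

### 2.4 Zeros near the boundary

To prove Theorem 3(b) it suffices to take $J=[0,1]$. Write $\mathcal F=\mathcal F(f_c,X)$ and $\mu(x)=1-\|x\|$. For $F\in\mathcal F$, the derivative extends to a $1$-Lipschitz map on $B[0,1]$. From $\|F'(x)-I\|\le\|x\|$ we get

$$\langle F'(x)v,v\rangle\ge\mu(x)\|v\|^2,\qquad \|F'(x)v\|^2\le2\langle F'(x)v,v\rangle . \tag{9}$$

In particular, $v\mapsto\langle F'(x)v,v\rangle^{1/2}$ is a seminorm. The case $F(0)=0$ is trivial, so we write $F(0)=-\beta e$, with $\|e\|=1$ and $0<\beta\le1/2$. Let $P$ be the orthogonal projection onto $e^\perp$.

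**Lemma 8.** *Let $F,\tilde F\in\mathcal F$ have zeros $z,\tilde z$.*

1. *$\|z-e\|\le4\mu(z)$ and $\langle F'(z)z,z\rangle\le3\mu(z)$.*
2. *$(\mu(z)+\mu(\tilde z))\,\|z-\tilde z\|\le2\|\tilde F(z)\|$.*
3. *If $F$ and $\tilde F$ have the same value and derivative at $x$, then*

$$\|\tilde F(z)\|\le\|z-x\|^2,\qquad \|F'(x)(z-\tilde z)\|\le\tfrac12\big(\|z-x\|^2+\|\tilde z-x\|^2\big).$$

4. *If $\|x\|<1$ and $\|x-z\|\le\mu(x)/4$, then Newton's method from $x$ stays in the open unit ball, and its step number $i=0,1,\dots$ multiplies the error by at most $4^{-2^i}$.*

*Proof.* 1. Let $s=\|z\|>0$. The first bound is trivial for $s\le3/5$. Otherwise $d=s^2-s^4/4>1/4$, and the inequality $\|z-\beta e\|\le s^2/2$ gives

$$2\langle z,e\rangle\ge\beta+d/\beta\ge\tfrac12+2d.$$

Hence $\|z-e\|^2\le(1-s^2)^2/2\le2\mu(z)^2$.

For the second bound, put $v=z/s$ and $\gamma(t)=\langle F'(tv)v,v\rangle-(1-t)$. This function is nonnegative and $2$-Lipschitz, with $\gamma(0)=0$. Therefore

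$$\tfrac14\gamma(s)^2\le\int_0^s\gamma(t)\,dt=\beta\langle e,v\rangle-s+\tfrac12s^2\le\tfrac12\mu(z)^2,$$

and $\langle F'(z)v,v\rangle\le(1+\sqrt2)\mu(z)$.

2. Integrate the first inequality in (9), for $\tilde F$, along the segment from $\tilde z$ to $z$. Since $\mu$ is concave, this gives $\langle\tilde F(z),z-\tilde z\rangle\ge\frac12(\mu(z)+\mu(\tilde z))\|z-\tilde z\|^2$.

3. At any point $y$, each operator differs from their common linearization at $x$ by at most $\|y-x\|^2/2$. Both bounds follow.

4. Put $\omega=\|x-z\|/\mu(x)$. One Newton step multiplies the error by at most $\omega/2$, and the new point has $\mu\ge\mu(x)-\frac98\|x-z\|\ge\mu(x)/2$. So the new value of $\omega$ is at most $\omega^2$, and we iterate. □

The next lemma is the key to the upper bound. It shows that, near the boundary and under condition (10), the uncertainty about the zero is essentially one-dimensional.

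**Lemma 9.** *For all $\theta,M>0$ there is $\bar E>0$ with the following property. Let $F,\tilde F\in\mathcal F$ have zeros $z,\tilde z$, the same value $-\beta e$ at $0$, and the same value and derivative $A$ at a point $x$ with $\|x\|<1$. Suppose that $0<E\le\bar E$ and*

$$\|z-x\|\le E,\quad\|\tilde z-x\|\le E,\quad \mu(x)\le4E,\quad\langle A(z-x),z-x\rangle\le ME^3. \tag{10}$$

*Then $\|z-\tilde z\|\le\theta E$ or $\|P(z-x)\|\le\theta E$.*

*Proof.* Suppose that there is a sequence of counterexamples with $E\to0$. We omit its index. Restricting both operators to $\operatorname{span}\{e,x,z,\tilde z\}$, and projecting their values onto that space, preserves all the hypotheses. After passing to a subsequence and choosing coordinates, we may therefore assume that $X$ is a fixed Euclidean space, and that $e$ and $u=P(z-x)/\|P(z-x)\|$ are fixed orthonormal vectors.

By Lemma 8(1), the points $x,z,\tilde z$ lie within $O(E)$ of $e$, and $\langle Ae,e\rangle=O(E)$. Since $\|P(z-x)\|>\theta E$, (10) and the seminorm property give $\langle Au,u\rangle=O(E)$. By (9), both $Ae$ and $Au$ are $O(\sqrt E)$.

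Passing to a further subsequence, let $\mu(x)/E\to a$ and $(z-x)/E\to v$. The convex sets $(B[0,1]-x)/E$ converge to the half-space $\Omega=\{y:\langle y,e\rangle\le a\}$. On these sets, the maps

$$y\mapsto E^{-2}\big(F(x+Ey)-F(x)-EAy\big)$$

have $1$-Lipschitz derivatives and vanish to first order at $0$. By the Arzelà–Ascoli theorem, a subsequence converges, with its derivatives, to a map $H$ on $\Omega$ with the same properties. The uniform Lipschitz bounds give convergence also along points tending to $\partial\Omega$. Define $\tilde H$ in the same way from $\tilde F$.

We show that $H$ is completely determined on the half-plane $\Omega_2=\Omega\cap\operatorname{span}\{e,u\}$, which contains $v$.

*Step 1: the second derivative along $u$.* For fixed $t\in\mathbb R$, the point $p_t=z+E(tu-e)$ eventually lies in the unit ball, and $F(p_t)=EA(tu-e)+O(E^2)$. Hence $F(p_t)=O(E^{3/2})$ and $\langle F(p_0),e\rangle=O(E^2)$.

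Write $p_t=(1-\alpha)e+Pp_t$, where $\alpha=O(E)$ does not depend on $t$. Linearization at $0$ gives $\|p_t-\beta e-F(p_t)\|\le\|p_t\|^2/2$. Separating the component along $e$, we get

$$1-\alpha-\beta-\langle F(p_t),e\rangle\le\sqrt{\tfrac14\|p_t\|^4-\|Pp_t\|^2+o(E^2)}=\tfrac12(1-\alpha)^2-\tfrac12\|Pp_t\|^2+o(E^2).$$

As $\beta\le1/2$, it follows that

$$\langle F(p_t),e\rangle\ge\tfrac12\big(\|Pp_t\|^2-\alpha^2\big)+o(E^2).$$

Add the inequalities for $t$ and $-t$, use $\|Pp_t\|^2+\|Pp_{-t}\|^2\ge2t^2E^2$, and pass to the limit. With $y_0=v-e$, this gives

$$\langle H(y_0+tu)+H(y_0-tu)-2H(y_0),e\rangle\ge t^2-c,$$

where $c$ is independent of $t$.

The function $\Gamma(y)=\|y\|^2/2-\langle H(y),e\rangle$ is convex. We have just shown that $\Gamma(y_0+tu)+\Gamma(y_0-tu)$ is bounded above, so $\Gamma$ is affine on the line $y_0+\mathbb Ru$. Every tangent plane of $\Gamma$ lies below $\Gamma$ on this whole line. Therefore $\langle\nabla\Gamma(y),u\rangle$ is constant on $\Omega$, that is,

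$$\langle H'(y+tu)u-H'(y)u,e\rangle=t.$$

Since $H'$ is $1$-Lipschitz, we conclude that $H'(y+tu)u=H'(y)u+te$, and so

$$H(y+tu)=H(y)+tH'(y)u+\tfrac12t^2e\qquad(y\in\Omega,\ t\in\mathbb R). \tag{11}$$

*Step 2: the mixed derivative.* Each second difference of the left side of (11) with respect to $y$ is bounded uniformly in $t$. Hence all second differences of $y\mapsto H'(y)u$ vanish. So $H'(y)u=Ly$ for a linear map $L$ with $\|L\|\le1$.

Apply the first inequality in (9) at $x-tEe$, $t>0$, in the direction $u$. In the limit it gives $c'-t\langle Le,u\rangle\ge t$, with $c'$ independent of $t$. Letting $t\to\infty$, we get $Le=-u$.

*Step 3: the second derivative along $e$.* The restriction of $H$ to $\Omega_2$ is twice differentiable almost everywhere, with $\partial_u^2H=e$ and $\partial_e\partial_uH=-u$. Its second derivatives in the directions $e\pm u$ are $\partial_e^2H+e\mp2u$, and both have norm at most $2$. The parallelogram law forces $\partial_e^2H=-e$. Thus

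$$H(se+tu)=\tfrac12(t^2-s^2)e-st\,u\qquad\text{on }\Omega_2 .$$

The same three steps apply to $\tilde F$, with $\tilde z$ in place of $z$ and the same $A$, $e$ and $u$. Hence $\tilde H(v)=H(v)$, which means that $\tilde F(z)=\tilde F(z)-F(z)=o(E^2)$. By Lemma 8(1,2),

$$\|z-\tilde z\|^2\le4\big(\mu(z)+\mu(\tilde z)\big)\|z-\tilde z\|\le8\|\tilde F(z)\|=o(E^2).$$

This contradicts $\|z-\tilde z\|>\theta E$. □

### 2.5 Approaching the optimal rate

In this subsection we prove Theorem 3(b). For $q=\sigma$ it follows from Corollary 6, since $\rho(\sigma)=\sigma$. The case $q=\sqrt2$ follows from the case of a slightly smaller $q$. So let $\sigma<q<\sqrt2$. We may assume that $\rho(q)<\bar\rho<\sigma$.

Below, $O(\cdot)$ hides only absolute constants, and $\theta\in(0,1)$ is sufficiently small in terms of $q$ and $\bar\rho$. Let $\bar E\le\theta$ be given by Lemma 9 for $M=M_0\theta^{-3}$, where $M_0$ is the absolute constant arising in the proof of Lemma 10. Fix $k_0$ with $\sigma^{k_0}\le\bar E/2$.

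Let $Z_k$ be the set of zeros of those operators in $\mathcal F$ that have the same values and derivatives as $F$ at $x_0,\dots,x_k$. A first-order method knows this set, and $x_*\in Z_{k+1}\subset Z_k$. Let $\Pi_k$ be the metric projection onto the closed convex hull of $Z_k$, and put

$$E_k=\sup_{z\in Z_k}\|z-x_k\|,\qquad T_k(y)=(1-\theta E_k)\,\Pi_k(y).$$

Then

$$\mu(T_k(y))\ge\theta E_k,\qquad \|T_k(y)-z\|\le\|y-z\|+\theta E_k\quad(z\in Z_k). \tag{12}$$

The method remains at $x_k$ if $F(x_k)=0$. Otherwise it proceeds as follows.

1. For $k<k_0$, it uses (7). For $k=k_0$, it computes the point $y$ proposed by (7) and sets $x_{k+1}=T_k(y)$.
2. At the first $k>k_0$ with $E_k\le\mu(x_k)/4$, it switches permanently to Newton's method.
3. For $k>k_0$ before that switch, it selects $z_k\in Z_k$ with $\|z_k-x_k\|\ge(1-\theta)E_k$, by a fixed rule, and sets
$$x_{k+1}=T_k\big(x_k+c(z_k-x_k)\big).$$
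If $\mu(z_j)\le\sqrt\theta\,E_j$ for all $k_0<j\le k$, the step is *long* and $c=(1+q)\sigma-\sqrt\theta$. Otherwise it is *short* and $c=2-\sqrt2$.

In both cases $2-\sqrt2\le c<1$. For a long step, $1-c=\rho(q)+\sqrt\theta$. All long steps precede all short steps.

**Lemma 10.** *If a long or short step is taken at $x_k$ and $E_k\le\bar E$, then every $z\in Z_k$ satisfies*

$$z-x_k=t\,(z_k-x_k)+O(\theta E_k)\qquad\text{for some }t\in[\sigma,1]. \tag{13}$$

*Proof.* Write $A=F'(x_k)$, $E=E_k$ and $E'=E_{k-1}$. We have $x_k=(1-\theta E')\bar z$, with $\bar z$ in the closed convex hull of $Z_{k-1}$. Hence $\|x_k-x_{k-1}\|\le2E'$ and $E\le3E'$. Since the switch has not occurred, $\theta E'\le\mu(x_k)<4E$.

Let $z\in Z_k$. Then $\|z-\bar z\|\le2E'$ and $\mu(z)\le5E$. Lemma 8(3) and convexity give $\|F'(x_{k-1})(z-\bar z)\|\le E'^2$, so $\|A(z-\bar z)\|\le5E'^2$. Lemma 8(1), applied to an operator that matches the data and has zero $z$, gives $\langle A\bar z,\bar z\rangle=O(E')$. As $z-x_k=(z-\bar z)+\theta E'\bar z$, we obtain

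$$\langle A(z-x_k),z-x_k\rangle=O(E'^3)\le M_0\theta^{-3}E^3 .$$

So Lemma 9 applies to any two points of $Z_k$, in either order.

If $\|z-z_k\|\le\theta E$, take $t=1$. Otherwise $P(z-x_k)$ and $P(z_k-x_k)$ have norm at most $\theta E$, and (13) holds with some $t\in[-1,1]$. Both $z$ and $z_k$ lie within $20E$ of $e$, and $E\le\theta$. Therefore

$$\mu(z)+\mu(z_k)\ge\tfrac12\big|\langle z-z_k,z+z_k\rangle\big|\ge(1-t-O(\theta))E .$$

By Lemma 8(2,3), $(\mu(z)+\mu(z_k))\|z-z_k\|\le2\|z-x_k\|^2$. Hence $(1-t)^2\le2t^2+O(\theta)$, that is,

$$(t-\sigma)(t+1+\sqrt2)\ge-O(\theta).$$

So $t\ge\sigma-O(\theta)$, and we may replace $t$ by $\max\{t,\sigma\}$. □

*Proof of Theorem 3(b).* The steps before $k_0$ have error ratio at most $\sigma$, so $E_{k_0}\le\bar E/2$. By Corollary 6, every $z\in Z_{k_0}$ has $\|z-x_{k_0}\|\ge\sigma R_{k_0}\ge\sigma E_{k_0}$. By (12), the step at $k_0$ therefore has ratio at most $\sigma+O(\theta)\le\min\{q,1/2\}$.

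Consider a long or short step with $E_k\le\bar E$. By (12) and (13), every $z\in Z_k$ satisfies

$$\frac{\|x_{k+1}-z\|}{\|x_k-z\|}\le\max_{\sigma\le t\le1}\frac{|t-c|}t+O(\theta)=\frac c\sigma-1+O(\theta). \tag{14}$$

For a long step this is $q-\sqrt\theta/\sigma+O(\theta)\le q$. For a short step it is $\sigma+O(\theta)\le\min\{q,1/2\}$.

Suppose that the steps at $k$ and $k+1$ are both long. By Lemma 8(1), $\|z_j-e\|\le4\sqrt\theta E_j$ for $j=k,k+1$. By (12), $\|x_{k+1}-z_k\|\le(1-c+\theta)E_k$. Hence

$$(1-\theta)E_{k+1}\le\|z_{k+1}-x_{k+1}\|\le4\sqrt\theta\,(E_{k+1}+E_k)+(\rho(q)+\sqrt\theta+\theta)E_k .$$

For small $\theta$, this gives

$$E_{k+1}\le\bar\rho E_k\le\epsilon_k, \tag{15}$$

where the last inequality follows from (13) and $\bar\rho<\sigma$.

Thus, before the switch, only the last long step can increase $E_k$ or $\epsilon_k$, and it does so by a factor of at most $q<2$. Inductively $E_k\le\bar E$ at every long or short step, which justifies each use of Lemma 10.

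*The Q-factor.* Every step has ratio at most $q$. The errors are nonincreasing up to the index $l$ of the last long step, or throughout if there is no such index. By (14) and Lemma 8(4), all later steps have ratio at most $\min\{q,1/2\}$. For $k>l$ we therefore have both $\epsilon_{k+1}\le q\epsilon_k$ and $\epsilon_{k+1}\le\epsilon_{l+1}\le q\epsilon_l$. Since $\min_{j\le k}\epsilon_j=\min\{\epsilon_l,\epsilon_k\}$, the method has Q-factor $q$.

*The rate.* Suppose that the first short step is taken at index $k$. Then $\mu(z_k)>\sqrt\theta E_k$. By (13) and the concavity of $\mu$,

$$\mu(x_*)\ge\big(\sigma\sqrt\theta-O(\theta)\big)E_k\ge\theta E_k .$$

After $i$ short steps, $E_{k+i}\le2^{-i}E_k$ and $\mu(x_{k+i})\ge\theta E_k-E_{k+i}$. So the switch occurs after at most $\lceil\log_2(5/\theta)\rceil$ short steps.

Every run therefore consists of $k_0+1$ initial steps, some long steps obeying (15) except possibly the last, a bounded number of short steps, and Newton steps obeying Lemma 8(4). The bounds for all four parts are independent of $F$. Hence $\epsilon_k\le K\bar\rho^{\,k}$, with $K$ independent of $F$. □

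## 3 Final Remarks

**The inner product matters.** Give $\mathbb R^2$ the maximum norm and put

$$F_\pm(s,t)=\big(s-\tfrac12-\tfrac12s^2,\ t\mp\tfrac12s^2\big).$$

These operators belong to $\mathcal F(f_c,\mathbb R^2)$ and have the same value and derivative at $0$. Their zeros $(1,\pm1/2)$ have norm $1$ and lie at distance $1$ from each other. So no first-order method has a Q-factor below $1/2$ in this space.

**The limit case.** When $J=[0,t_*]$, the condition $f'(t_*)<0$ does not imply $C_f<\infty$. For example, take

$$f(t)=\tfrac25\big[(1-t)+(1-t)^{3/2}\big],\qquad t\in[0,1].$$

The errors of Newton's method on $F=-f$ satisfy $\epsilon_{k+1}=\epsilon_k^{3/2}/(2+3\sqrt{\epsilon_k})$. Thus the Q-quadratic conclusion of [2, Theorem 13] needs the additional hypothesis $D^-f'(t_*)<\infty$. By Theorem 2(a), without it no convergent method has a finite quadratic constant.

**The theorems of Smale and Nesterov–Nemirovskii.** In [2, Theorems 15 and 16], both are derived from majorants $f(t)=t/(1-\gamma t)-2t+\beta$. Theorem 2(b) applies to the first in Hilbert spaces, and to the second in the Hessian norm at $x_0$. It replaces the factor $1/2$ by $\sqrt2-1$, at the cost of solving one scalar quadratic equation per step. Our lower bounds concern the full majorant class. They are not claimed for its analytic or self-concordant subclasses.

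**What remains open.** The method (7) is explicit, but the methods of Subsection 2.5 use the sets $Z_k$, and we make no claim about their arithmetic cost. For $\dim X\ge2$ and $1/2<q<\sqrt2$, we have proved only that the infimum of the rates is at most $\rho(q)$.
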